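# EXACT WORST-CASE UNIFORM RATES FOR KERNEL AVERAGES UNDER POLYNOMIAL STRONG MIXING

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, the worst-case rate in probability for the uniform deviation of a kernel average of stationary strong mixing data. The setting is the bounded-density framework of Hansen (2008), with a bandwidth that shrinks at least polynomially and a kernel that satisfies an integrated Hölder condition. The rate is found for every polynomial mixing exponent, every finite moment order above one, and every domain radius from one to infinity. It yields necessary and sufficient conditions for the classical rate $(\ln n/(nh^d))^{1/2}$. These relax Hansen's mixing condition and correct his bandwidth condition.

## 1. INTRODUCTION

How large can the uniform error of a kernel average be when the data are strong mixing at a polynomial rate? We answer this question with matching upper and lower bounds, assuming bounded densities, a finite moment of order $s>1$, and a polynomially shrinking bandwidth.

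For independent data the uniform rate is $(\ln n/(nh^d))^{1/2}$, provided that the bandwidth is not too small for the available moments (Mack and Silverman, 1982; Einmahl and Mason, 2005). Sufficient conditions for this rate under strong mixing were given by Liebscher (1996), Masry (1996), and Bosq (1998). Hansen (2008) treated expanding and unbounded domains, and Kristensen (2009) extended his results to heterogeneous data. The last two papers need more than two moments and a mixing exponent that grows with the dimension and with the size of the domain.

Among later contributions, Matsuoka and Torrent (2026) treat fixed designs, and Lovas and Tukora (2026) treat median-of-means estimators. Escanciano (2020) states the rate $(nh^d)^{-1/2}$ for absolutely regular data. We do not use that statement as a benchmark, because the logarithm cannot be dropped even under independence (see design (d) in the Appendix).

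Our main result covers all mixing exponents, including nonsummable coefficients, and it allows responses with infinite variance. The rate is the smaller of two expressions, only one of which involves the domain. It therefore shows when expanding the domain is costly, and by how much. To our knowledge no sharp rate was previously available for this class of processes. As a consequence we find exactly when the classical rate holds. The conditions have no dimension penalty in the mixing exponent and no tail restriction on the regressors, and the uniform kernel is allowed. They also show that Theorem 2 of Hansen (2008) fails in part of its stated range.

The usual proof multiplies a mixing remainder by the number of grid points. We avoid that loss by combining the first-passage argument of Hoffmann-Jørgensen (1974) with the Hilbert space covariance inequality of Dehling and Philipp (1982). First-passage inequalities of Ottaviani type under strong mixing appear in Bücher (2015) and Dedecker, Kroll, Merlevède, and Wendler (2026). From Rio (2017) we borrow the use of random signs to add up covariances. The exponent $p$ below is the one in his Fuk–Nagaev inequality for a single sum.

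Section 2 states the general results, and Section 3 applies them to density and regression estimation. The Appendix contains the proofs. Throughout, $\|x\|$ is the maximum norm on $R^d$ and the probability space is complete.

## 2. GENERAL RESULTS

### 2.1. Kernel Averages and Assumptions

For observations $\{Y_i,X_i\}\in R\times R^d$, a bandwidth $h>0$, and a radius $c_n\in[1,\infty]$, write

$$\hat\Psi(x)=\frac1{nh^d}\sum_{i=1}^nY_iK\Big(\frac{x-X_i}h\Big),\qquad \Delta_n=\sup_{\|x\|\le c_n}|\hat\Psi(x)-\mathrm E\hat\Psi(x)|.$$

The choice $c_n=\infty$ gives the supremum over $R^d$. Let $\omega_\varepsilon(u)$ be the supremum of $|K(u')-K(u'')|$ over $\|u'-u\|<\varepsilon$ and $\|u''-u\|<\varepsilon$.

**Assumption 1.** $K$ is Borel, $|K|\le\bar K<\infty$, and $0<\int|K|<\infty$. For some $\gamma\in(0,1]$ and $\Lambda<\infty$, $\int\omega_\varepsilon(u)\,du\le\Lambda\varepsilon^\gamma$ for all $0<\varepsilon\le1$.

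This covers compactly supported Lipschitz kernels, Gaussian kernels of any order, and uniform kernels on cubes or balls. It also covers integrable kernels with a bounded gradient that is $O(\|u\|^{-\nu})$ for some $\nu>d$. Hansen's Assumption 3 has $\nu>1$, but the majorant in his proof is integrable only when $\nu>d$.

**Assumption 2.** The sequence $\{Y_i,X_i\}$ is strictly stationary. For some $\beta>0$, $1<s<\infty$, $A,B<\infty$, and integer $j^*\ge1$, its strong mixing coefficients satisfy $\alpha_j\le Aj^{-\beta}$, and

$$\mathrm E|Y_0|^s\le B,\qquad f(x)\le B,\qquad \mathrm E(|Y_0|^s\mid X_0=x)f(x)\le B,\tag{1}$$

$$\mathrm E(|Y_0Y_j|\mid X_0=x,X_j=x')f_j(x,x')\le B\quad\text{for } j\ge j^*.\tag{2}$$

Here $f$ and $f_j$ are the densities of $X_0$ and $(X_0,X_j)$.

This is Hansen's Assumption 2 without the requirements $s>2$ and $\beta>(2s-2)/(s-2)$.

### 2.2. The Worst-Case Rate

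Set

$$a_n=\Big(\frac{\ln n}{nh^d}\Big)^{1/2},\qquad p=\frac{s(1+\beta)}{s+\beta},\qquad\theta=1-\frac2p=\frac{\beta(s-2)-s}{s(1+\beta)}.$$

Then $1<p<s$, and $p>2$ exactly when $\beta(s-2)>s$. In that case put $\kappa=(2s-2)/(\beta(s-2))$, which is less than 2. Define

$$\rho_{1n}=a_n+\frac{n^{1/p}}{nh^d}+\frac1{(nh^{\kappa d})^{1/2}},\qquad\rho_{2n}=\Big(\frac{c_n^d}{n^{\beta/(1+\beta)}h^d}\Big)^{1/2}+\frac{n^{1/s}}{nh^d},$$

where the last term of $\rho_{1n}$ is omitted if $p\le2$. Finally, let

$$\rho_n=\min(\rho_{1n},\rho_{2n}).$$

**THEOREM 1.** *Let Assumptions 1 and 2 hold and let $\delta>0$. There are constants $c,C>0$, depending only on $K$, $d$, $\delta$, and the constants in Assumption 2, such that*

$$P(\Delta_n>t\rho_n)\le Ct^{-c}\tag{3}$$

*for all $n\ge2$, $t\ge1$, $c_n\in[1,\infty]$, and $h^d\le n^{-\delta}$. If $p>2$, then (3) with $\rho_{1n}$ in place of $\rho_n$ holds for all $h\le1$.*

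**THEOREM 2.** *Let Assumption 1 hold and fix $1<s<\infty$, $\beta>0$, and $\delta>0$. There are constants $A,B,c,n_0>0$ with the following property. For all $n\ge n_0$, $c_n\in[1,\infty]$, and $h^d\le n^{-\delta}$, some process satisfying Assumption 2 with these constants and $j^*=1$ has*

$$P(\Delta_n\ge c\rho_n)\ge1/200.$$

Thus $\rho_n$ is the exact worst-case rate, including its logarithmic factor. The processes in Theorem 2 are absolutely regular at the same polynomial rate, so that stronger mixing condition would not improve the answer.

Each term has its own source. The term $a_n$ is the Gaussian fluctuation, and $n^{1/s}/(nh^d)$ comes from one large response. The term with $\kappa$ comes from repeated long stays at a single location. The other two terms come from one stay of length $n^{1/(1+\beta)}$ at a random location. The responses during that stay are limited by both (1) and (2), and the second limit weakens as the domain grows.

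The domain can decide whether the average converges at all. Let $h^d=n^{-\xi}$ with $\xi>0$. Then $\rho_n\to0$ if and only if

$$\xi<\min\Big\{\frac\beta{1+\beta},\,1-\frac1s\Big\}\quad(c_n\text{ bounded}),\qquad\qquad\xi<\frac\beta{1+\beta}\Big(1-\frac1s\Big)\quad(c_n=\infty).$$

For bounded $Y_i$, Theorem 1 applies with every finite $s$. We do not claim an exact rate for that smaller class.

### 2.3. When the Classical Rate Holds

The process in Theorem 2 depends on $n$. The next result concerns fixed processes.

**THEOREM 3.** *Let Assumption 1 hold. Fix $1<s<\infty$, $\beta>0$, radii $c_n\in[1,\infty]$, and bandwidths with $h^d\le n^{-\delta}$ for some $\delta>0$. Then $\Delta_n=O_p(a_n)$ for every process that satisfies Assumption 2 with exponents $s$ and $\beta$ if and only if*

$$s>2,\qquad\beta\ge\frac{2s-2}{s-2},\qquad\liminf_{n\to\infty}n^\theta h^d\ln n>0.\tag{4}$$

*For sufficiency, $h^d\le n^{-\delta}$ can be replaced by $h\le1$.*

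For $c_n=O((\ln n)^{1/d}n^{1/(2q)})$, Hansen (2008, Thm. 2) assumes

$$\beta>\frac{1+(s-1)(1+d/q+d)}{s-2},\qquad\frac{n^{\theta_H}h^d}{\ln n}\to\infty,\qquad\theta_H=\frac{\beta-1-d-d/q-\frac{1+\beta}{s-1}}{\beta+3-d-\frac{1+\beta}{s-1}}.$$

Take $s=\beta=4$. His theorem has $\theta_H\le1/13$ when $d=1$ and does not apply when $d\ge2$. Theorem 3 gives $\theta=1/5$ in every dimension and over all of $R^d$.

As $\beta\to\infty$, however, $\theta_H\to1$ whereas $\theta\to1-2/s$, and there his statement is too strong. For a direct example, take i.i.d. data with $X_i$ uniform on $[0,1]$. Let $Y_i$ be symmetric and independent of $X_i$, with $P(|Y_i|>y)=y^{-4}$ for $y\ge1$. His hypotheses hold with $s=3$, $h=n^{-2/3}$, the Gaussian kernel, and $\beta$ large. Evaluate $\hat\Psi$ at the regressor of the largest $|Y_i|$. By symmetry, $nh\Delta_n\ge K(0)n^{1/4}$ with probability at least $(1-e^{-1})/2$, while $nha_n=n^{1/6}(\ln n)^{1/2}$. The gap in his proof follows his equation (A.7), where the truncation error is bounded at a fixed $x$ rather than uniformly.

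### 2.4. Almost Sure Uniform Convergence

**THEOREM 4.** *Let Assumptions 1 and 2 hold with $s>2$ and $\beta\ge(2s-2)/(s-2)$. Suppose that $n^{-\theta'}\le h^d\le1$ for some $\theta'<\theta$ and all large $n$. Then*

$$\sup_{x\in R^d}|\hat\Psi(x)-\mathrm E\hat\Psi(x)|=O(a_n)\quad\text{almost surely.}$$

The bandwidth sequence need not be monotone. The mixing and bandwidth conditions are both weaker than those of Hansen (2008, Thms. 3 and 5), and no moment of $X_i$ is needed.

## 3. APPLICATIONS

In this section $K$ satisfies Assumption 1, is symmetric, integrates to one, and has $\int\|u\|^2|K(u)|\,du<\infty$. The bandwidth is $h=(\ln n/n)^{1/(d+4)}$. We assume that $X_i$ is strictly stationary with $\alpha_j\le Aj^{-\beta}$, that $f$ is bounded with bounded continuous second derivatives, and that the $f_j$ are bounded uniformly over $j\ge j^*$.

### 3.1. Density Estimation

Let $\hat f$ be the kernel average with $Y_i=1$.

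**THEOREM 5.** *If $\beta>\max(2,1+d/2)$, then $\sup_{x\in R^d}|\hat f(x)-f(x)|=O((\ln n/n)^{2/(d+4)})$ almost surely.*

For this rate on a fixed compact set, Hansen (2008, Thms. 6 and 7) requires $\beta>1+2d$ in probability and $\beta>3+5d/2$ almost surely.

### 3.2. Nadaraya–Watson Regression

Let $\mu(x)=\mathrm E(Y_0\mid X_0=x)$ and $\hat\mu=\hat\Psi/\hat f$.

**THEOREM 6.** *Let Assumption 2 hold with $s>2$, $\beta\ge(2s-2)/(s-2)$, and $p\ge2+d/2$. Suppose that $f\mu$ has bounded continuous second derivatives. Then $\sup_{x\in S}|\hat\mu(x)-\mu(x)|=O_p((\ln n/n)^{2/(d+4)})$ for every compact set $S$ on which $f>0$.*

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $h$, $c_n$, or $t$.

We use the following published inequalities. Let $\xi$ and $\xi'$ be measurable with respect to two σ-fields whose strong mixing coefficient is at most $a$.

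- For real variables, $|\mathrm{Cov}(\xi,\xi')|\le4a\|\xi\|_\infty\|\xi'\|_\infty$. For $s>2$, Davydov's inequality gives $|\mathrm{Cov}(\xi,\xi')|\le8a^{1-2/s}\|\xi\|_s\|\xi'\|_s$ (Hall and Heyde, 1980, Thm. A.5 and Cor. A.2).
- For bounded variables in a separable Hilbert space (Dehling and Philipp, 1982, Lem. 2.2),

$$|\mathrm E\langle\xi,\xi'\rangle-\langle\mathrm E\xi,\mathrm E\xi'\rangle|\le15a\|\xi\|_\infty\|\xi'\|_\infty.\tag{A.1}$$

We also use Freedman (1975, Thm. 1.6). For a martingale started at zero with increments bounded by $b$, the probability of reaching $y>0$ while the accumulated conditional variance is at most $V$ does not exceed $\exp(-y^2/(2V+2by))$.

In the next two lemmas, $\mathcal G_1,\dots,\mathcal G_N$ are σ-fields. For every $l$, the strong mixing coefficient between $\bigvee_{b\le l}\mathcal G_b$ and $\bigvee_{b>l}\mathcal G_b$ is at most $a$.

**LEMMA 1.** *Let $\xi_b$ be $\mathcal G_b$-measurable, with $|\xi_b|\le\tau$ and $\sum_b\mathrm E\xi_b^2\le V$. For $y>0$,*

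$$P\Big(\max_l\Big|\sum_{b\le l}(\xi_b-\mathrm E\xi_b)\Big|>y+\tau\Big)\le2\exp\Big(-\frac{y^2}{2V+2\tau^2+4\tau y}\Big)+8Na.$$

**Proof.** Let $\mathrm E_{b-1}$ denote expectation given $\mathcal G_1,\dots,\mathcal G_{b-1}$. Taking the covariance of $\xi_b$ with the sign of $\mathrm E_{b-1}\xi_b-\mathrm E\xi_b$ gives $\mathrm E|\mathrm E_{b-1}\xi_b-\mathrm E\xi_b|\le4a\tau$. Likewise $\mathrm E|\mathrm E_{b-1}\xi_b^2-\mathrm E\xi_b^2|\le4a\tau^2$. Outside an event of probability at most $8Na$ we therefore have

$$\sum_b|\mathrm E_{b-1}\xi_b-\mathrm E\xi_b|\le\tau,\qquad\sum_b\mathrm E_{b-1}\xi_b^2\le V+\tau^2.$$

Apply Freedman's inequality to the increments $\pm(\xi_b-\mathrm E_{b-1}\xi_b)$. ■

A *gauge* assigns to each interval $I\subset\{1,\dots,N\}$ a variable $F(I)\ge0$ that is measurable with respect to $\bigvee_{b\in I}\mathcal G_b$. We require that $F(\emptyset)=0$, that $F(I)$ is nondecreasing in $I$, and that $F(I\cup I')\le F(I)+F(I')$ for adjacent intervals. We write $F$ for $F(\{1,\dots,N\})$.

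**LEMMA 2.** *Let $\{F_j\}$ be a countable family of gauges with $F_j(\{b\})\le y$ for all $j$ and $b$. Let $J\ge1$ be an integer.*

*(i) If $q=P(F_1>y)\le1/2$, then $P(F_1>3^Jy)\le q^{J+1}+2Na$.*

*(ii) Suppose that $0<\varepsilon<1$, $\pi_j\ge0$, and*

$$15Na\le\varepsilon^2,\qquad P(F_j>y)\le\pi_j+\varepsilon^2\ \text{ for all }j,\qquad\sum_jP(F_j>y)\le\varepsilon^{2-J}.$$

*Then $P(\sup_jF_j>3^Jy)\le J\sum_j\pi_j+(2J+1)\varepsilon$.*

**Proof.** Fix $z\ge y$. Let $\nu_j$ be the first $l$ with $F_j([1,l])>z$, and put $\nu_j=\infty$ if there is none. If $\nu_j=l$, then $F_j([1,l])\le2z$. Hence

$$\{F_j>3z\}\subset\bigcup_l\{\nu_j=l,\ F_j((l,N])>z\}.\tag{A.2}$$

By mixing and monotonicity, $P(F_1>3z)\le qP(F_1>z)+Na$. Iteration proves (i).

For (ii), let $H(z)=\#\{j:F_j>z\}$ and fix $D>0$. Define random vectors $u_l,w_l\in\ell^2$ by

$$u_{lj}=1(\nu_j=l)\,1\big(\#\{j':\nu_{j'}\le l\}\le D\big),$$

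$$w_{lj}=1\big(F_j((l,N])>z\big)\,1\big(\#\{j':F_{j'}((l,N])>z\}\le D\big).$$

The vector $u_l$ depends on the σ-fields up to $l$, and $w_l$ depends on those after $l$. Both have squared norm at most $D$. Moreover,

$$\sum_lu_{lj}\le1,\qquad\sum_{l,j}u_{lj}\le D,\qquad\mathrm Ew_{lj}\le\pi_j+\varepsilon^2.$$

On $\{H(z)\le D\}$ both cardinality restrictions hold automatically. Therefore (A.2) and (A.1) give

$$\mathrm E\big[H(3z)1(H(z)\le D)\big]\le\sum_l\mathrm E\langle u_l,w_l\rangle\le\sum_j\pi_j+\varepsilon^2D+15NaD\le\sum_j\pi_j+2\varepsilon^2D.$$

If the count $H(3z)$ exceeds $\varepsilon D$, it is at least $\max(1,\varepsilon D)$. By Markov's inequality,

$$P\big(H(3z)>\varepsilon D,\ H(z)\le D\big)\le\sum_j\pi_j+2\varepsilon.$$

Use this with $z=3^iy$ and $D=\varepsilon^{i+1-J}$ for $i=0,\dots,J-1$, and note that $P(H(y)>\varepsilon^{1-J})\le\varepsilon$. Outside these $J+1$ events, $H(3^Jy)\le\varepsilon<1$. ■

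**Proof of Theorem 1.** Put $v=h^d$ and $L=n^{1/(1+\beta)}$, and let

$$\lambda_1=nv\rho_{1n}=(nv\ln n)^{1/2}+n^{1/p}+(nv^{2-\kappa})^{1/2},\qquad\lambda_2=nv\rho_{2n}=(nvLc_n^d)^{1/2}+n^{1/s}.$$

The term with $\kappa$ is absent if $p\le2$. We use the identities

$$n^{s/p}=nL^{s-1},\qquad n^{2/p}=nL^{1-\beta(1-2/s)}.\tag{A.3}$$

It suffices to show that $P(nv\Delta_n>t\lambda)\le Ct^{-c}$ in three cases.

- Case 1: $\lambda=\lambda_1$, $p>2$, and $v\le1$. In this case we set $\delta=\theta/2$.
- Case 2: $\lambda=\lambda_1$, $p\le2$, and $v\le n^{-\delta}$.
- Case 3: $\lambda=\lambda_2$, $c_n<\infty$, and $v\le n^{-\delta}$.

In each case $\lambda\ge n^{1/s}$. Fix $\eta$ with

$$0<\eta\le\frac{\min\{\delta,\beta/(1+\beta)\}}{4\max(s,2)}.$$

Until the last paragraph of the proof, $n$ is large and $1\le t\le n^{2\eta}$. We first set up blocks and grids. We then bound the block moments, control the largest block, and finish by chaining.

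*Step 1: Blocks and grids.* If $s<2$, replace $Y_i$ by $Y_i1(|Y_i|\le n^{1/s})$, which preserves Assumption 2. This changes $nv\Delta_n$ by at most $\bar K(R+\mathrm ER)$, where $R=\sum_i|Y_i|1(|Y_i|>n^{1/s})$ and $\mathrm ER\le Bn^{1/s}$. The change exceeds $t\lambda$ with probability at most $C/t$.

Write $Z_i(\varphi)=Y_i\varphi(X_i/h)$ and $K_x=K(x-\cdot)$, so that $nv\hat\Psi(hx)=\sum_iZ_i(K_x)$. Suppose that $|\varphi|\le2\bar K$ and $v\int|\varphi|\le w$. Then (1), (2), and a change of variables give

$$\mathrm E|Z_0(\varphi)|^r\le Cw\ \ (1\le r\le s),\qquad\mathrm E|Z_0(\varphi)Z_l(\varphi)|\le Cw^2\ \ (l\ge j^*).\tag{A.4}$$

Using the truncation when $s<2$, we also have $\mathrm EZ_0(\varphi)^2\le Cw\max(1,n^{2/s-1})$.

Split $\{1,\dots,n\}$ into consecutive blocks $I_b$ of length $m=\lceil Ln^\eta\rceil$, the last possibly shorter. Put $S_b(\varphi)=\sum_{i\in I_b}(Z_i(\varphi)-\mathrm EZ_i(\varphi))$. The preceding bounds yield

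$$\sum_b\mathrm E\Big(\sum_{i\in I_b}|Z_i(\varphi)|\Big)^2\le C\{w\max(n,n^{2/s})+nmw^2\}.\tag{A.5}$$

Let $U$ range over the cubes $z+[0,1)^d$, $z\in\mathbb Z^d$, that meet $\{\|x\|\le c_n/h\}$. In Case 3 there are at most $4^dc_n^d/v$ of them. Let $Q$ range over their dyadic subcubes of side $2^{-k}$, where $0\le k\le k^*=\lceil2\gamma^{-1}\log_2n\rceil$. Given $Q$, we write $k$ for its level, $x_Q$ for its center, and $U$ for the unit cube containing it.

Let $G(u)=\sup_{\|u'-u\|<1}|K(u')|$ and $G_U=G(x_U-\cdot)$. Then $G\le\bar K$, and $G\le|K|+\omega_1$ is integrable. The supremum of $|K|$ over any half-open unit cube is at most the integral of $G$ over that cube. Each ball in the definition of $G$ is covered by $2^d$ such cubes, so

$$\sum_UG_U\le2^d\int G.\tag{A.6}$$

Put $\Omega_Q=\omega_{2^{-k}}(x_Q-\cdot)$. Set $\varphi_Q=K_{x_Q}$ if $k=0$, and $\varphi_Q=K_{x_Q}-K_{x_{Q'}}$ if $Q$ has parent $Q'$. For $x\in Q$,

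$$|K_x|\le G_U,\qquad|K_x-K_{x_Q}|\le\Omega_Q\le2G_U,\qquad|\varphi_Q|\le2G_U,\qquad\int(|\varphi_Q|+\Omega_Q)\le C2^{-k\gamma}.$$

*Step 2: Block moments.* Define $W_{bU}=\sum_{i\in I_b}|Z_i(G_U)|$ and $V_Q=\sum_b\mathrm ES_b(\varphi_Q)^2$. Let $r=s$ in Cases 1 and 2, and $r=2$ in Case 3. We claim that

$$\sum_b\mathrm EW_{bU}^r\le C\lambda^rn^{-c}.\tag{A.7}$$

We also claim that there are numbers $\zeta_Q\ge0$ and a constant $r_0\ge1$ with

$$(k+1)^4V_Q\le C\lambda^2\Big(\frac1{\ln n}+\zeta_Q\Big),\qquad\sum_Q\zeta_Q^{r_0}\le C.\tag{A.8}$$

In Case 3, the right side of (A.5) with $w=Cv$ is at most $C\lambda^2(L^{-1}+n^\eta v)$. Because $k^*\le C\ln n$, both claims follow with $\zeta_Q=0$.

In Cases 1 and 2, (A.3) and (A.4) give

$$\sum_b\mathrm EW_{bU}^s\le Cnm^{s-1}v\le Cn^{(s-1)\eta}\,n^{s/p}v.$$

If $v\le n^{-\delta}$, then $n^{s/p}v\le\lambda^sn^{-\delta}$. Otherwise we are in Case 1 with $v>n^{-\theta/2}$, and $(n^{1/p}/\lambda)^s\le n^{2/p}/(nv)\le n^{-\theta/2}$ gives the same bound. This proves (A.7).

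In Case 2 with $s\le2$, we have $\lambda^2\ge\max(nL,n^{2/s})$ by (A.3). Thus (A.5) gives $V_Q\le C\lambda^2n^\eta v$, and (A.8) holds with $\zeta_Q=0$.

Now let $s>2$ and write $\Gamma_l(\varphi)=\mathrm{Cov}(Z_0(\varphi),Z_l(\varphi))$. Take $\varphi_1,\dots,\varphi_M$ as in (A.4), with $\sum_j|\varphi_j|\le D$ and $D\ge1$. Let $\sigma_j$ be the sign of $\Gamma_l(\varphi_j)$. Averaging over independent random signs $\epsilon_j$ and using Davydov's inequality gives

$$\begin{aligned}\sum_j|\Gamma_l(\varphi_j)|&=\mathrm E_\epsilon\,\mathrm{Cov}\Big(Z_0\big(\textstyle\sum_j\epsilon_j\varphi_j\big),Z_l\big(\sum_j\epsilon_j\sigma_j\varphi_j\big)\Big)\\&\le CD^2l^{-\beta(1-2/s)}(Mw)^{2/s},\end{aligned}\tag{A.9}$$

because both variables have $s$th absolute moment at most $BD^{s-1}Mw$.

In Case 2 we have $\beta(1-2/s)\le1$. By (A.9) with $M=1$ and (A.3),

$$V_Q\le Cnv^{2/s}m^{1-\beta(1-2/s)}\ln n\le C\lambda^2v^{2/s}n^\eta\ln n.$$

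Again (A.8) holds with $\zeta_Q=0$.

In Case 1 we have $\beta(1-2/s)>1$. Put $e(\varphi)=\sum_{l\ge j^*}|\Gamma_l(\varphi)|$. As in the proof of Hansen (2008, Thm. 1), we use the density bound (A.4) at short lags and the mixing bound (A.9) at long lags:

$$\begin{aligned}\frac1M\sum_je(\varphi_j)&\le CD^2\int_0^\infty\min\{w^2,\,w^{2/s}(Mx^\beta)^{-(1-2/s)}\}\,dx\\&\le CD^2w^{2-\kappa}M^{-1/\beta}.\end{aligned}\tag{A.10}$$

The two arguments of the minimum are equal at $x=w^{-\kappa}M^{-1/\beta}$.

At level $k$ take $w=Cv2^{-k\gamma}$. We may use $D=C$ for a single cube and, by (A.6), $D=C2^{kd}$ for any collection of cubes. The $M$th largest value of $e(\varphi_Q)$ at level $k$ is therefore at most

$$Cw^{2-\kappa}\min(1,4^{kd}M^{-1/\beta})\le Cv^{2-\kappa}(2^kM)^{-\gamma'}$$

for some $\gamma'\in(0,1)$. Here we used $\min(1,x)\le x^{\gamma(2-\kappa)/(4d)}$. Since $V_Q\le Cn(w+e(\varphi_Q))$, (A.8) holds with $\zeta_Q=(k+1)^4e(\varphi_Q)/v^{2-\kappa}$ and $r_0=2/\gamma'$.

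*Step 3: The largest block.* Let $W^*=\sup_{b,U}W_{bU}$. We show that

$$P(W^*>Ct\lambda)\le Ct^{-1/2}.\tag{A.11}$$

For a set of dates $I$, put $W(I)=\sup_U\sum_{i\in I}|Z_i(G_U)|$. If $|I|\le uL$ and $u\ge1$, then

$$P(W(I)>t\lambda)\le C\frac Ln\{(u/t)^s+(u/t)^2\}.\tag{A.12}$$

In Cases 1 and 2 this follows from $W(I)\le\bar K\sum_{i\in I}|Y_i|$ and $\lambda^s\ge nL^{s-1}$. For Case 3, note that nonnegative numbers $z_i$ satisfy

$$\Big(\sum_iz_i\Big)^2\le2j^*\max_iz_i\sum_iz_i+\sum_{|i-i'|\ge j^*}z_iz_{i'}.$$

Consequently

$$W(I)\le2j^*\bar K\max_{i\in I}|Y_i|+T^{1/2},\qquad T=\sum_U\sum_{\substack{i,i'\in I\\|i-i'|\ge j^*}}|Z_i(G_U)Z_{i'}(G_U)|.$$

By (A.4) and the bound on the number of cubes, $\mathrm ET\le Cc_n^dv(uL)^2\le Cu^2\lambda^2L/n$. The term with the maximum exceeds $t\lambda/2$ with probability at most $CuL/(t^sn)$. This proves (A.12).

Cut each block into consecutive pieces of length $g=\lceil t^{1/2}L\rceil\le m$, the last possibly shorter. Call a piece good if its value of $W$ is at most $t\lambda$. There are at most $4n/g$ pieces. By (A.12), all of them are good outside an event of probability at most $C/t$.

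Within one block, consider the odd-numbered pieces. Assign to each interval of these pieces the value of $W$ on the union of its good members. This defines a gauge $F$ whose single-piece values are at most $t\lambda$, with $a\le Ag^{-\beta}$. By (A.12), $P(F>t\lambda)\le P(W(I_b)>t\lambda)\le n^{-c}$. Lemma 2(i) with a large fixed $J$ gives

$$P(F>3^Jt\lambda)\le n^{-2}+Cmg^{-1-\beta}.$$

The even-numbered pieces are treated in the same way. Summing over blocks and using $ng^{-1-\beta}\le t^{-1/2}$ proves (A.11).

*Step 4: Chaining.* Put $\tau=\lambda/(\ln n)^4$ and $\chi_{bU}=1(W_{bU}\le\tau)$. By (A.7),

$$\sum_bP(W_{bU}>\tau)\le n^{-c},\qquad\mathrm EW_{bU}\le\tau,\qquad\sum_b\mathrm E[(1-\chi_{bU})W_{bU}]\le\tau/4.\tag{A.13}$$

If $|\varphi|\le2G_U$, then $|S_b(\varphi)|\le4\max(W_{bU},\tau)$. Because $\mathrm ES_b(\varphi)=0$, it follows that

$$|\chi_{bU}S_b(\varphi)|\le4\tau,\qquad\sum_b|\mathrm E[\chi_{bU}S_b(\varphi)]|\le\tau.\tag{A.14}$$

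Now keep only the blocks of one parity. Their σ-fields satisfy $Na\le Cnm^{-1-\beta}\le Cn^{-\eta}$. For intervals $\mathcal I$ of these blocks, define the gauges

$$\begin{aligned}F^{(1)}_U(\mathcal I)&=\sum_{b\in\mathcal I}(1-\chi_{bU}),\\F^{(2)}_Q(\mathcal I)&=\frac{(k+1)^2}{t\lambda}\max_{\mathcal I'\subset\mathcal I}\Big|\sum_{b\in\mathcal I'}\chi_{bU}S_b(\varphi_Q)\Big|,\\F^{(3)}_Q(\mathcal I)&=\frac1\lambda\sum_{b\in\mathcal I}\chi_{bU}\sum_{i\in I_b}|Z_i(\Omega_Q)|\qquad(k=k^*\text{ only}).\end{aligned}$$

The maximum is over subintervals. All single-block values are at most one.

By (A.13), $P(F^{(1)}_U>1)\le n^{-c}$. At level $k^*$ we have $n\mathrm E|Z_0(\Omega_Q)|\le C/n$, so $P(F^{(3)}_Q>1)\le C/n$.

For $F^{(2)}_Q$, put $y=t\lambda/(4(k+1)^2)$, so that $y\ge c\tau(\ln n)^2\ge5\tau$. If $F^{(2)}_Q>1$, some partial sum of the variables $\chi_{bU}S_b(\varphi_Q)$ exceeds $2y$ in absolute value. By (A.14), the centered partial sum exceeds $y+4\tau$ in absolute value. Lemma 1 and (A.8) give

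$$P(F^{(2)}_Q>1)\le2\exp\Big(-\frac c{1/\ln n+\zeta_Q/t^2}\Big)+Cn^{-\eta}\le Cn^{-c}+C(\zeta_Q/t^2)^{r_0}.$$

The last step uses $e^{-1/(x+x')}\le e^{-1/(2x)}+e^{-1/(2x')}$ and $e^{-1/x}\le Cx^{r_0}$.

Each of the at most $C2^{k^*d}$ gauges attached to $U$ has mean at most $Cn\mathrm E|Z_0(G_U)|$. By (A.6) and Markov's inequality, the sum of $P(F>1)$ over all the gauges is at most $n^C$. This holds even when there are infinitely many cubes $U$.

Lemma 2(ii) thus applies with $\varepsilon=n^{-c}$ for a small $c$, a fixed $J$, and $\sum_j\pi_j\le C/t$. Outside an event of probability at most $C/t+Cn^{-c}$, every gauge is at most $3^J$.

For $x\in U$, let $Q_k$ be the level-$k$ cube containing $x$. Then $K_x=\sum_{k\le k^*}\varphi_{Q_k}+(K_x-K_{x_{Q_{k^*}}})$. Summing over the blocks of the chosen parity,

$$\Big|\sum_bS_b(K_x)\Big|\le4W^*F^{(1)}_U+t\lambda\sum_{k\le k^*}\frac{F^{(2)}_{Q_k}}{(k+1)^2}+\lambda F^{(3)}_{Q_{k^*}}+\frac Cn.\tag{A.15}$$

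Adding the two parities and using (A.11) gives $P(nv\Delta_n>Ct\lambda)\le Ct^{-1/2}+Cn^{-c}$ for $1\le t\le n^{2\eta}$.

By monotonicity in $t$, this implies a bound $Ct^{-c}$ for all $t\le n^2$. For $t>n^2$, and for the finitely many small $n$, use $\mathrm E(nv\Delta_n)\le Cn$ and Markov's inequality. ■

**Proof of Theorem 2.** We keep the notation $v$, $L$, $\lambda_1$, and $\lambda_2$. If $c_n=\infty$, replace it by a finite radius so large that $\lambda_2\ge\lambda_1$.

Assumption 1 implies that $K$ is continuous almost everywhere. Hence there is an open cube $D$ of side at most one on which $K$ has constant sign and $|K|\ge k_0>0$. Given $M\le\lceil c_n^d/v\rceil$, choose distinct points $x_1,\dots,x_M\in h\mathbb Z^d$ with $\|x_z\|\le c_n$. The *sites* $D_z=x_z-hD$ are disjoint, and their volume is a constant multiple of $v$.

We build a process from parameters $\ell\ge1$, $u\in(0,1]$, $M$, and $H>0$. Each date independently starts a new episode with probability $1/\ell$. Each episode is independently idle with probability $1-u$. Otherwise it is active, and it receives a uniformly chosen site $z$ and an independent random sign $\epsilon$. Given the episodes, the observations are independent:

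- In an idle episode, $Y_i=0$ and $X_i$ is uniform on $[0,1]^d$.
- In an active episode, $Y_i=\epsilon H$ and $X_i$ is uniform on $D_z$.

The process is stationary, and $\mathrm E\hat\Psi=0$.

The label of the current episode (idle, or its site and sign) is a Markov chain. Two labels $j$ dates apart coincide if no episode starts in between and are independent otherwise. The absolute regularity coefficients, and hence the $\alpha_j$, are thus at most $2u(1-1/\ell)^j$. Also,

$$\mathrm E|Y_0|^s=uH^s,\qquad f\le1+\frac{Cu}{Mv},\qquad\mathrm E(|Y_0|^s\mid X_0=x)f(x)\le\frac{CuH^s}{Mv}.$$

Splitting according to whether the two dates share an episode, the left side of (2) is at most

$$\frac{CuH^2}{Mv^2}1(\ell>1)+C\Big(\frac{uH}{Mv}\Big)^2.$$

Assumption 2 therefore holds with fixed $A$ and $B$ and with $j^*=1$ whenever

$$u\le\min(\ell^{-\beta},Mv),\qquad uH^s\le\min(1,Mv),\qquad uH^21(\ell>1)\le Mv^2.$$

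The four designs below meet these conditions. Design (c) is used only if $p>2$ and $v^{-\kappa}\le L$. It has $u=v^{(2s-2)/(s-2)}$ and $uH^2=v^2$.

| Design | $\ell$ | $u$ | $M$ | $H$ | Target |
|---|---|---|---|---|---|
| (a) | $L$ | $L/n$ | $\lceil c_n^d/v\rceil$ | $\min\{u^{-1/s},(vc_n^d/u)^{1/2}\}$ | $\min\{n^{1/p},(nvLc_n^d)^{1/2}\}$ |
| (b) | $1$ | $1/n$ | $\lceil1/v\rceil$ | $n^{1/s}$ | $n^{1/s}$ |
| (c) | $v^{-\kappa}$ | $\ell^{-\beta}$ | $1$ | $(v/u)^{1/s}$ | $(nv^{2-\kappa})^{1/2}$ |
| (d) | $1$ | $1$ | $\lceil1/v\rceil$ | $1$ | $(nv\ln n)^{1/2}$ |

If $p>2$ and $v^{-\kappa}>L$, then by (A.3)

$$nv^{2-\kappa}=nv^{2/s}(v^{-\kappa})^{1-\beta(1-2/s)}\le n^{2/p}.$$

It follows that $\min(\lambda_1,\lambda_2)$ is always at most five times the largest available target. If $nv<n^{1/s}$, target (d) is at most a constant times target (b), so we discard design (d) in that case. It remains to show that, under each design, $nv\Delta_n$ exceeds a constant multiple of the target with probability at least $1/200$.

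*Designs (a)–(c).* Put $\nu=nu/\ell$. Then $\nu=1$ in (a) and (b), and $\nu\ge1$ in (c). In all three designs the target equals $H\ell\nu^{1/2}$.

Let $\ell'=\lceil\ell/2\rceil$. For $1\le i\le n-\ell'+1$, let $E_i$ be the event that an active episode starts at $i$ and lasts at least $\ell'$ dates. Then $P(E_i)\ge u/(2\ell)$, and any two of these events are disjoint or independent. The number $T$ that occur satisfies

$$\mathrm ET\ge\nu/4,\qquad\mathrm ET^2\le(\mathrm ET)^2+\mathrm ET\le5(\mathrm ET)^2.$$

The Paley–Zygmund inequality gives $P(T\ge\nu/8)\ge1/20$.

Condition on everything except the signs, and suppose that $T\ge\nu/8$. Choose the site $z$ of one of the counted episodes, recalling that (c) has only one site. Then $nv\hat\Psi(x_z)$ is a weighted sum of independent signs, with variance at least $k_0^2H^2\ell^2\nu/32$. By the Paley–Zygmund inequality again, its absolute value is at least half its standard deviation with probability at least $3/16$. Finally, $3/320>1/200$.

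*Design (d).* The data are i.i.d., $nv\ge n^{1/s}$, and $M\ge n^\delta$. By Chernoff's bound, every site receives at least $nv/4$ observations with probability tending to one. Condition on such regressors. The sums

$$R_z=\sum_{i:X_i\in D_z}Y_iK\Big(\frac{x_z-X_i}h\Big)$$

are independent, with variances $\sigma_z^2\ge k_0^2nv/4$. Put $\varepsilon=\min\{\delta,1/(2s)\}$. For large $n$, the Berry–Esseen theorem gives

$$P\big(R_z>\sigma_z(\varepsilon\ln n)^{1/2}\big)\ge1-\Phi\big((\varepsilon\ln n)^{1/2}\big)-Cn^{-1/(2s)}\ge n^{-3\varepsilon/4}.$$

Hence $\max_z|R_z|\ge c(nv\ln n)^{1/2}$ with probability tending to one.

Let $z^*$ be the first maximizer of $|R_z|$. Reversing all signs outside $D_{z^*}$ is a measure-preserving involution. It fixes $z^*$ and $R_{z^*}$, and it changes the sign of $nv\hat\Psi(x_{z^*})-R_{z^*}$. For at least one configuration in each pair, therefore, $nv\Delta_n\ge|R_{z^*}|$. The required bound holds with probability at least $1/2-o(1)$. ■

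**Proof of Theorem 3.** Under (4) we have $p>2$, $\kappa\le1$, and $n^{1/p}=O((nv\ln n)^{1/2})$. Thus $\rho_{1n}=O(a_n)$, and Theorem 1 gives sufficiency.

For necessity, note that $\rho_{2n}/a_n\ge(L/\ln n)^{1/2}\to\infty$. So $\rho_n=O(a_n)$ implies $\rho_{1n}=O(a_n)$, which gives the last condition in (4). Because $v\le n^{-\delta}$, that condition forces $p>2$. The remaining requirement $v^{1-\kappa}=O(\ln n)$ then forces $\kappa\le1$. Hence $\rho_n/a_n$ is unbounded whenever (4) fails.

In that event there are sample sizes $n_i\to\infty$ at which one fixed design among (a)–(c) has $P(\Delta_{n_i}\ge4^ia_{n_i})\ge1/200$. Index its parameters by $i$. In each of these designs $u_i\to0$ and $u_i/(M_iv_i)\to0$, and either $\ell_i\equiv1$ or $\ell_i\to\infty$. Passing to a subsequence, we may assume that

$$\sum_i\frac{u_i}{M_iv_i}\le1,\qquad n_i\sum_{i'>i}u_{i'}\le10^{-3},$$

and that $\ell_{i+1}\ge2\ell_i$ unless $\ell_i\equiv1$.

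Run these processes independently. At each date only finitely many are active, almost surely. Take the active process with the largest index $i$, and record its regressor and $2^{-i}$ times its response. If none is active, record an idle observation.

The resulting process is stationary. Absolute regularity coefficients are subadditive over independent processes, so

$$\alpha_j\le\sum_i2\ell_i^{-\beta}(1-1/\ell_i)^j\le Cj^{-\beta}.$$

The bounds (1) follow by summing over $i$. The bound (2) follows by summing over pairs $(i,i')$ with weights $2^{-i-i'}$, using independence when $i\ne i'$. Thus Assumption 2 holds, and $\mathrm E\hat\Psi=0$ by symmetry.

With probability at least $0.999$, the first $n_i$ observations agree with those built from processes $1,\dots,i$ alone. The kernel average of the latter is $2^{-i}$ times that of process $i$, plus a term that is unchanged when all signs of process $i$ are reversed. By symmetry,

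$$P(\Delta_{n_i}\ge2^ia_{n_i})\ge1/400-1/1000$$

for every $i$. Hence $\Delta_n/a_n$ is not bounded in probability. ■

**Proof of Theorem 4.** Put $\varepsilon=(\theta-\theta')/2$. We are in Case 1 of the proof of Theorem 1, with $c_n=\infty$ and

$$n^{1/p+\varepsilon}\le\lambda\le3(nv\ln n)^{1/2}.$$

Take $t=1$ and require also that $\eta\le\varepsilon$. Because $\kappa\le1$, (A.10) with $M=1$ gives $e(\varphi_Q)\le Cv2^{-k\gamma}$. Thus (A.8) holds with $\zeta_Q=0$.

Let $\bar n$ be a power of two. For all $n\in(\bar n/2,\bar n]$, use the same blocks of length $m=\lceil\bar n^{1/(1+\beta)+\eta}\rceil$, intersected with $\{1,\dots,n\}$. This changes only the constants in Steps 2 and 4.

Pool the gauges for all these $n$, each with its own bandwidth. Every gauge exceeds one with probability at most $C\bar n^{-c}$, and the sum of these probabilities is still polynomial in $\bar n$. By Lemma 2(ii) with $\pi_j=0$, all the gauges are bounded by a constant outside an event of probability at most $C\bar n^{-c}$.

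For all these $n$ we also have $W^*\le\bar K\max_b\sum_{i\in I_b}|Y_i|$, where the blocks now partition $\{1,\dots,\bar n\}$. By (A.3),

$$P\Big(\max_b\sum_{i\in I_b}|Y_i|>\bar n^{1/p+\varepsilon}\Big)\le C\bar nm^{s-1}\bar n^{-s/p-s\varepsilon}\le C\bar n^{-\varepsilon}.$$

By (A.15), $\Delta_n\le Ca_n$ for all $n\in(\bar n/2,\bar n]$ outside an event of probability at most $C\bar n^{-c}$. These probabilities are summable over powers of two, so the Borel–Cantelli lemma applies. ■

**Proof of Theorem 5.** With $Y_i=1$, Assumption 2 holds for every finite $s$. As $s\to\infty$, $(2s-2)/(s-2)\to2$ and $p\to1+\beta$. We can therefore choose $s$ with $\beta\ge(2s-2)/(s-2)$ and $p>2+d/2$. The latter inequality is $\theta>d/(d+4)$, so Theorem 4 applies. A Taylor expansion bounds the bias uniformly by $Ch^2$, and $a_n=h^2$. ■

**Proof of Theorem 6.** The condition $p\ge2+d/2$ is $\theta\ge d/(d+4)$, so (4) holds. By Theorem 3 and a Taylor expansion, $\hat\Psi-f\mu$ and $\hat f-f$ are uniformly $O_p(h^2)$. On $S$, the density $f$ is bounded away from zero and $\mu$ is bounded. The result follows from

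$$\hat\mu-\mu=\frac{(\hat\Psi-f\mu)-\mu(\hat f-f)}{\hat f}.\qquad■$$
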